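# A SHORT PROOF OF THE DECOMPOSITION PRINCIPLE FOR LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

> A self-contained proof is given that the decomposition procedure of Dantzig and Wolfe, started from a feasible basis and with ties broken by perturbation, stops after finitely many cycles with a maximal solution or a ray along which the objective is unbounded. The parts may be unbounded, the problem may be degenerate, and only the current basis need be retained. The proof does not use the representation theorem for polyhedra, the duality theorem, or any prior fact about the simplex method. The parts are written as a single cone, in which extreme points and the homogeneous solutions needed become vectors of one kind. One identity gives the optimality test, one lemma supplies the entering vectors, and one remark on spanning sets disposes of degeneracy. The theorems on generalized programs follow, finiteness being proved for polyhedral column sets that have extreme points.

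THE DECOMPOSITION PRINCIPLE of DANTZIG AND WOLFE,† cited below as DW, solves a linear program made of parts by sending prices from a coordinator to the parts and offers from the parts back to the coordinator. With two parts joined by $m$ equations, the coordinator holds $m+2$ columns and exchanges one in each cycle. The main theorem is that a test on the parts certifies optimality and that, from a feasible basis and with degeneracy removed by perturbation, the exchanges come to an end.

The usual proofs are brief because of what they quote. DW appeal to the simplex method for both the parts and the coordinator, and leave to the reader the perturbation and the finiteness of the set of homogeneous solutions. The textbook proof represents each part by its extreme points and rays, then quotes the termination of the simplex method under an anticycling rule. The briefest argument keeps every column and notes that none can be generated twice. It needs optimal multipliers for each restricted program, hence the duality theorem, and it does not cover a coordinator who discards columns.‡

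The proof below quotes only that $r$ vectors are needed to span $r$-space and that any $r$ which do so form a basis. It does not distinguish points from rays, or one part from another, and it never forms the full coordinating program. The theorem includes the termination of the simplex method as a special case, so any self-contained proof must establish that much. The present one needs a single short lemma in addition.

The plan of combining a rising objective with finitely many bases belongs to DW, and the individual devices are classical. What is offered here is their arrangement into a shorter complete proof. The perturbation is CHARNES'S, in the symbolic form of DANTZIG, ORDEN, AND WOLFE, and the spanning property drawn from it is DANTZIG'S original notion of nondegeneracy. Elementary vectors are ROCKAFELLAR'S. Our lemma is a known consequence of his work, proved here directly by a reduction of Carathéodory's type. MÜLLER AND REGENSBURGER pass from polyhedra to cones in the same way in proving representation theorems. Closest in spirit is FORSGREN AND WRIGHT'S derivation of the ordinary optimality conditions from linear algebra and perturbation.§

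† G. B. DANTZIG AND P. WOLFE, "Decomposition Principle for Linear Programs," *Opns. Res.* **8**, 101–111 (1960).

‡ For the textbook proof see D. BERTSIMAS AND J. N. TSITSIKLIS, *Introduction to Linear Optimization*, Athena Scientific, 1997, Secs. 3.4, 4.9, 6.4. For the method with restricted programs see M. E. LÜBBECKE AND J. DESROSIERS, "Selected Topics in Column Generation," *Opns. Res.* **53**, 1007–1023 (2005).

§ A. CHARNES, "Optimality and Degeneracy in Linear Programming," *Econometrica* **20**, 160–170 (1952); G. B. DANTZIG, A. ORDEN, AND P. WOLFE, *Pacific J. Math.* **5**, 183–195 (1955); G. B. DANTZIG, Chap. XXI of *Activity Analysis of Production and Allocation*, Wiley, 1951; R. T. ROCKAFELLAR, "The Elementary Vectors of a Subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, Univ. of North Carolina Press, 1969; S. MÜLLER AND G. REGENSBURGER, arXiv:1512.00267; A. FORSGREN AND M. H. WRIGHT, arXiv:1407.1240.

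## THE GENERAL PRINCIPLE

THE PROBLEM of DW is to maximize $x_0$ subject to the $m$ linking equations

$$P_0x_0+\bar A_1X+\bar A_2Y=\bar b \tag{1}$$

and the two parts

$$L:\ A_1X=b_1,\ X\ge 0;\qquad L':\ A_2Y=b_2,\ Y\ge 0. \tag{2}$$

Multiply $b_1,b_2$ by new variables $\delta,\delta'$, and append the equations $\delta=1$, $\delta'=1$ to (1). With $Z=(X,\delta,Y,\delta')$ and

$$
\begin{aligned}
P&=(P_0,0,0), & MZ&=(\bar A_1X+\bar A_2Y,\ \delta,\ \delta'),\\
Q&=(\bar b,1,1), & DZ&=(A_1X-\delta b_1,\ A_2Y-\delta'b_2),
\end{aligned}
$$

the problem is to maximize $x_0$ subject to

$$Px_0+MZ=Q,\qquad Z\in K=\{Z\ge 0: DZ=0\}. \tag{3}$$

We treat any problem of the form (3). Let $r$ be the number of components of $Q$, so that $r=m+2$ above.

*Starting Assumption:* A *feasible basis* is given. By this we mean vectors $Z_1,\dots,Z_{r-1}$ of $K$ such that $B=[P,MZ_1,\dots,MZ_{r-1}]$ is nonsingular and

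$$Q=Px_0^0+\sum\lambda_i^0MZ_i,\qquad \lambda_i^0\ge 0. \tag{4}$$

Starting Assumptions I–III of DW provide exactly such a basis.

Every feasible basis gives a solution $(x_0^0,Z^0)$ of (3), with $Z^0=\sum\lambda_i^0Z_i$. Its *prices* $\pi$ and *reduced costs* $c$ are the row vectors defined by

$$\pi P=1,\qquad \pi MZ_i=0,\qquad c=\pi M. \tag{5}$$

For the problem (1), (2), write $\pi=(\bar\pi,-s,-t)$, $\gamma_1=\bar\pi\bar A_1$, and $\gamma_2=\bar\pi\bar A_2$. Then

$$cZ=(\gamma_1X-s\delta)+(\gamma_2Y-t\delta'). \tag{6}$$

THEOREM 1: *The solution of a feasible basis is maximal if $cZ\ge0$ for every solution $(x_0,Z)$ of (3). In particular, for (1), (2) it is maximal if $\operatorname{Min}_L\gamma_1X=s$ and $\operatorname{Min}_{L'}\gamma_2Y=t$.*

*Proof.* Multiplying (3) and (4) by $\pi$ gives $x_0=\pi Q-cZ=x_0^0-cZ$. For the second statement put $\delta=\delta'=1$ in (6). ∎

The *support* of a vector is the set of positions of its nonzero components. Call a nonzero $Z\in K$ *elementary* if every solution of $DW=0$ whose support lies within that of $Z$ is a multiple of $Z$. The support of an elementary vector determines it up to a positive factor. Apart from such factors, therefore, there are finitely many elementary vectors.

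LEMMA: *For any row vector $c$, if $cZ<0$ for some $Z\in K$, then $cZ<0$ for some elementary $Z$.*

*Proof.* If $Z$ is not elementary, some solution of $DW=0$ has its support within that of $Z$ and is not a multiple of $Z$. Subtracting $(cW/cZ)Z$ from $W$, we may suppose $cW=0$, with $W$ still nonzero. Changing its sign if necessary, we may suppose $W$ has a positive component. Take the largest $\theta$ with $Z-\theta W\ge0$. This vector lies in $K$, gives $c$ the same value as $Z$ does, and has smaller support. Repeat until it is elementary. ∎

Fix any finite list of vectors of $K$ that includes the starting $Z_i$. An *offer* is an elementary vector or a positive multiple of a vector on the list. Apart from positive factors there are finitely many offers.

To break ties, let $B_0$ be the starting matrix $B$ and put

$$Q_\varepsilon=Q+B_0\,(\varepsilon,\varepsilon^2,\dots,\varepsilon^r)^T. \tag{7}$$

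Weights will now be real polynomials in $\varepsilon$, ordered by their values for all sufficiently small $\varepsilon>0$. A nonnegative polynomial has a nonnegative constant term. We need one property of (7):

$$\textit{Real vectors that combine, with polynomial weights, to give } Q_\varepsilon \textit{ span } r\textit{-space.} \tag{8}$$

Indeed, comparing coefficients of $\varepsilon^k$ shows that their span contains the $k$th column of $B_0$, for $k=1,\dots,r$.

Each cycle begins with offers $Z_i$ for which $B$ is nonsingular and

$$Q_\varepsilon=Px_0+\sum\lambda_iMZ_i,\qquad \lambda_i>0. \tag{9}$$

This holds at the start, with $\lambda_i=\lambda_i^0+\varepsilon^{i+1}$. The cycle is as follows.

1. Compute $\pi$ and $c$ from (5). If $cZ\ge0$ throughout $K$, stop.

2. Otherwise take any offer $Z^*$ with $cZ^*<0$; the Lemma supplies one. Find the real numbers $a_0,\dots,a_{r-1}$ with
$$MZ^*=Pa_0+\sum a_iMZ_i. \tag{10}$$
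If none of $a_1,\dots,a_{r-1}$ is positive, stop.

3. Otherwise let $\theta$ be the least of the ratios $\lambda_i/a_i$ with $i\ge1$ and $a_i>0$. Put $Z^*$ in place of a $Z_i$ for which this minimum is attained.

THEOREM 2: *Under the Starting Assumption, whichever offers are chosen in step 2, every cycle is well defined and the procedure stops after finitely many cycles. If it stops in step 1, setting $\varepsilon=0$ gives a maximal solution of (3). If it stops in step 2, $x_0$ is unbounded above on (3).*

*Proof.* Setting $\varepsilon=0$ in (9) gives a feasible basis, so a stop in step 1 is covered by Theorem 1. In step 2, multiplying (10) by $\pi$ gives $a_0=cZ^*<0$. By (9) and (10), for every $\theta$,

$$Q_\varepsilon=P(x_0-\theta a_0)+\sum(\lambda_i-\theta a_i)MZ_i+\theta MZ^*. \tag{11}$$

If no $a_i$ is positive, set $\varepsilon=0$ and let a real $\theta$ increase without bound. This gives a ray of solutions of (3) on which $x_0$ tends to infinity.

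In step 3 we have $\theta>0$, every $\lambda_i-\theta a_i\ge0$, and weight zero on the departing offer. Thus (11) expresses $Q_\varepsilon$ by the $r$ remaining columns. By (8) these form a basis, and none has weight zero, since $r-1$ vectors cannot span. Hence (9) holds again, and $x_0$ has risen by $-\theta a_0>0$.

Finally, $x_0=\pi Q_\varepsilon$, and by (5) $\pi$ does not depend on the order or scale of the offers in the basis. So $x_0$ has finitely many possible values and can rise only finitely often. ∎

This completes the proof of the principle. We now check that the procedure as DW describe it is an instance of the cycle above.

*The test.* By (6), step 1 asks that $\gamma_1X\ge s$ on $L$, that $\gamma_1X\ge0$ for the homogeneous solutions $A_1X=0$, $X\ge0$, and likewise for $L'$. The second condition follows from the first, since any positive multiple of a homogeneous solution may be added to a point of $L$. When the conditions hold, $cZ^0=0$ shows that $s$ and $t$ are attained. This is the test of DW.

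*The offers.* An elementary vector lies in a single part, since its restriction to a part solves $DW=0$ and so is a multiple of it. Suppose it lies in the first part, and write it as $(X,\delta)$, scaled so that $\delta$ is 1 or 0.

For $X\in L$, the vector $(X,1)$ fails to be elementary exactly when some nonzero $W$ with $A_1W=0$ has its support within that of $X$. This says that $X\pm\eta W\in L$ for some $W\ne0$ and some $\eta>0$. So the elementary vectors with $\delta=1$ are precisely the extreme points of $L$.

A homogeneous solution produced by the simplex method is supported on a set of independent columns of $A_1$ and one further column. A solution of $A_1W=0$ on these columns is determined by its component on the further one, so this vector too is elementary. Every vector that DW introduce is therefore an offer.

*The choice of offer.* DW introduce an improving homogeneous solution or an extreme point minimizing $\gamma_1X$. One or the other is available whenever the first part fails the test. For suppose no elementary homogeneous solution has $\gamma_1X<0$. By the Lemma some extreme point has $\gamma_1X<s$. Let $s^*<s$ be the least value of $\gamma_1X$ at an extreme point. The form $\gamma_1X-s^*\delta$ is nonnegative on the elementary vectors, hence on $K$ by the Lemma, and so $s^*=\operatorname{Min}_L\gamma_1X$.

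*The perturbation.* Step 3 always selects a minimizer of the ordinary ratios $\lambda_i(0)/a_i$. If $Q$ is nondegenerate, or has been made so by a numerical perturbation, this minimizer is unique, because a tie would leave a zero weight in the next basis. The cycle is then the ordinary simplex exchange, so Theorem 2 covers that case too. Discarded offers may also be stored and used again, since step 2 accepts any improving offer.

*The final solution.* The maximal solution $(\hat X,\hat Y)$ is read from $Z^0=\sum\lambda_i(0)Z_i$. If only the columns $MZ_i$ and the parts they came from were recorded, they still determine $\hat S=\bar A_1\hat X$ and $\hat T=\bar A_2\hat Y$. Any $X\in L$ and $Y\in L'$ with $\bar A_1X=\hat S$ and $\bar A_2Y=\hat T$ satisfy (1) with the same $x_0$, and so are maximal.

## A GENERALIZED PROGRAMMING PROBLEM

NOW LET the columns vary. The problem is to maximize $x_0$ subject to

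$$P_0x_0+\sum_{j=1}^nP_jx_j=Q,\qquad x_j\ge0,\quad P_j\in C_j. \tag{12}$$

The next two results contain Theorems 2 and 3 of DW.

THEOREM 3: *For arbitrary sets $C_j$, a solution $(x_j^*,P_j^*)$ of (12) is maximal if some $\pi$ has $\pi P_0=1$, $\pi P_j\ge0$ throughout each $C_j$, and $\pi P_j^*=0$ whenever $x_j^*>0$ $(j\ge1)$.*

*Proof.* Every solution has $x_0=\pi Q-\sum x_j\,\pi P_j\le\pi Q$, and the given one has equality. ∎

Suppose next that $C_j=\{V:G_jV\ge h_j\}$ is a polyhedron with an extreme point, as the rule of DW presupposes. Its homogeneous solutions are the vectors $V$ with $G_jV\ge0$.

THEOREM 4: *Start from a feasible basis consisting of $P_0$ and of points and homogeneous solutions of these $C_j$, and break ties by (7). Suppose each entering column $V$ has $\pi V<0$ and is either an extreme point of some $C_j$ or a homogeneous solution from a fixed finite set. Then only finitely many iterations occur. If that set generates all the homogeneous solutions and no column can enter, then $\pi P_j\ge0$ throughout each $C_j$.*

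*Proof.* Since $C_j$ has an extreme point it contains no line, so $G_j$ has a left inverse $H_j$. Put

$$K_j=\{(U,\delta)\ge0:\ (I-G_jH_j)(U+\delta h_j)=0\},\qquad M_j(U,\delta)=H_j(U+\delta h_j).$$

Then $M_j$ maps the section $\delta=1$ of $K_j$ affinely onto $C_j$, with inverse $V\mapsto(G_jV-h_j,1)$. It maps the section $\delta=0$ onto the homogeneous solutions. The first section has the form of $L$, so the extreme points of $C_j$ correspond to the elementary vectors with $\delta=1$.

Let $K$ be the product of the $K_j$, let $M=[M_1,\dots,M_n]$, and put on the list the vectors corresponding to the starting columns and to the given finite set. Theorem 2 gives finiteness. Under the last hypothesis, $\pi M$ is nonnegative on every elementary vector, hence on $K$ by the Lemma. ∎

At such a final basis, set $\varepsilon=0$ and let $x_j$ be the total weight on points of $C_j$. If $x_j>0$, the weighted sum of all the basic columns from $C_j$, divided by $x_j$, is a point $P_j\in C_j$ with $\pi P_j=0$. Theorem 3 then gives a maximal solution, provided no $C_j$ with $x_j=0$ has positive weight on a homogeneous solution.

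The proviso is automatic for bounded $C_j$, but in general a maximal solution need not exist. For $P_0=(1,0)$, $Q=(0,1)$, and $C_1=\{(1,\tau):\tau\ge1\}$, the values $x_0=-1/\tau$ have no maximum. Theorem 3 of DW asserts only finiteness and is unaffected. The difficulty does not arise for (1), (2), where $\delta=\delta'=1$.

## DECOMPOSING SPECIAL SYSTEMS

### Angular Systems

With $p$ parts $A_kX_k=b_k$, $X_k\ge0$, joined by $m$ equations, introduce one variable $\delta_k$ for each part. The problem takes the form (3) with $r=m+p$, and given a feasible basis Theorems 1 and 2 apply as they stand. The parts may be unbounded and their equations may be dependent. If $b_k=0$, the variable $\delta_k$ and its linking equation may be omitted.

If $D$ has no rows at all, the elementary vectors are the positive multiples of the unit vectors, and Theorem 2 is the termination of the ordinary simplex method with perturbation.

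### Multi-Stage and Block-Triangular Systems

Take all stages but the last as one part, and let the equations of the last stage and the objective be the linking equations. The variables of the last stage form a second part with no equations of its own. The problem is again of the form (3).

If the first part is itself solved by decomposition, its answer need not be an extreme point. The reduction in the Lemma, however, turns any $Z\in K$ with $cZ<0$ into an improving offer. With this step included and a feasible basis given, Theorem 2 applies to the last stage however the improving vectors are found. DW also sketch a schedule that interleaves the work of all the stages. They state no theorem about it, and none is claimed here.
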